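\documentclass[twoside]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\newcommand{\qed}{\hfill$\Box$\par\medskip}
\newenvironment{Proof}{\noindent\textsc{Proof.}}{\qed}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\def\RR{{\mathbb R}}
\def\XX{{\mathbb X}}
\def\YY{{\mathbb Y}}
\def\C{{\mathcal C}}
\def\W{{\mathcal W}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\p{\mathbf{p}}
\def\w{\mathbf{w}}
\def\ba{\mathbf{a}}
\def\bb{\mathbf{b}}
\def\bc{\mathbf{c}}
\def\be{\mathbf{e}}
\def\bn{\mathbf{n}}
\def\bs{\mathbf{s}}
\def\bv{\mathbf{v}}
\def\atl{\mathsf{a}}
\def\emb{\mathsf{e}}
\def\dist{\mathop{\rm dist}\nolimits}
\def\lin{\mathop{\rm span}\nolimits}

\title{Coordinate stars for global manifold learning}
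\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The squared Euclidean distances to $d$ suitable points of a $d$ dimensional manifold $\XX\subset\RR^D$, called a coordinate star by Chui and Mhaskar, form a local chart. We ask how many such anchors, all lying on $\XX$, are needed for the whole manifold, and we find the worst case \textbf{exactly, for all $d<D$}. For closed, connected manifolds of class $C^r$, $2\le r\le\infty$, the number of anchors needed for an embedding is
$$
\min\{D,\ \max(2d+1,\ D-d)\}.
$$
Thus, Whitney's number $2d+1$ suffices up to the ambient dimension $3d+1$, and beyond it the answer is the codimension. For $C^1$ manifolds the answer is $D$, and for real analytic manifolds it is $\min\{D,2d+1\}$. With $2d$ in place of $2d+1$, the same formulas give the number of anchors needed for an atlas of coordinate stars. We also determine the order of the worst case in terms of reach and volume, and show that the heat kernel coordinates which motivated the stars never need more than $2d+1$ anchors.
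\end{abstract}

\section{Introduction}

Many learning algorithms describe an input by comparing it with a few stored examples. A radial basis function network whose centers are training points does so, as do the landmark methods of dimension reduction (see, for example, \cite{ajp}). In each case, the rest of the algorithm sees the input $\x\in\RR^D$ only through its distances to the stored examples, which we call \emph{anchors}. Two inputs having the same distances to all the anchors cannot be separated later, whatever the depth of the network.

Suppose that the data lie on an unknown manifold $\XX\subset\RR^D$ of dimension $d$. Jones, Maggioni, and Schul \cite{jms} proved that the heat kernels centered at $d$ well placed points of $\XX$ form a local coordinate system. Chui and Mhaskar \cite[Theorem~2.2]{cm} showed that the heat kernels can be replaced by squared Euclidean distances, which are available directly from the data. They called the $d$ points coordinate stars, and used the resulting chart as the bottom layer of a deep net. Their construction is local, and every chart has its own star. Obviously, one anchor may serve in several charts. This raises the question of how many anchors the bottom layer needs altogether, either to provide a chart near every point, or to identify every point.

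Whitney's theorems \cite{whitney} suggest the answers $2d$ and $2d+1$, respectively. These numbers do suffice for generic anchors in the ambient space; see \cite{ichikigeneric} for transversality theorems in that setting. For real analytic families, there are general results showing that $2d+1$ generic measurements identify $d$ parameters \cite{sontag, witness}. Neither theory covers anchors which are required to be points of a smooth manifold $\XX$, as training points are.

The closest work that we know is that of Ichiki and Nishimura \cite{in}. They embed any closed smooth submanifold of $\RR^D$ by the squared distances to $D$ points, of which $d+1$ lie on the manifold. In \cite{inpreserve}, they show that almost any $D$ points of $\RR^D$ will do if $D\ge 2d+1$. Ichiki \cite{ichikicurves} studies pairs of anchors on a plane curve, and observes that a straight piece of the curve can produce an open set of bad pairs. In the language of distance geometry, the least number of anchors that identify all points is the \emph{metric dimension} \cite{blumenthal, baubeardon} of $\XX$ with the Euclidean distance. We are not aware of an earlier determination of its largest value in codimension greater than one.

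In this paper we answer both questions. The main points are these.
\begin{itemize}
\item All the $D$ points in the theorem of Ichiki and Nishimura can be taken on the manifold, even if it is only of class $C^1$. In that class, $D$ cannot be reduced for any $d$.
\item For $C^2$ manifolds, $\max(2d+1,D-d)$ anchors also suffice. The smaller of the two bounds is \textbf{attained} by a $C^\infty$ sphere, for every $d$ and $D$.
\item In particular, \textbf{no bound in terms of the intrinsic dimension} holds for smooth manifolds, although one does hold for analytic manifolds.
\item In terms of the volume $V$ and the reach $\tau$, the worst case is of the order $V/\tau^d$. This is the order of the number of patches of radius comparable to $\tau$ needed to cover the manifold.
\item Heat kernels need only $2d+1$ anchors on every smooth closed connected manifold. The two coordinate systems are thus alike locally, but very different globally.
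\end{itemize}

The main theorem is stated in Sub--section~\ref{resultsect}. The upper bounds are obtained in Sub--sections~\ref{mirrorsect} and \ref{selectsect}, and the proof is completed with the lower bounds in Sub--section~\ref{lowersect}. Section~\ref{extsect} treats the pre--image problem, reach and volume, and heat kernels.

\section{Main ideas and results}\label{mainsect}

Throughout, $1\le d<D$ are integers, and $\XX$ is a compact, connected, $d$ dimensional embedded submanifold of $\RR^D$ without boundary. It is of class $C^r$ for some $r\in\{1,2,\cdots,\infty,\omega\}$, where $C^\omega$ means real analytic. A \emph{sphere} is any such manifold diffeomorphic to $\mathbb{S}^d$. We write $\|\cdot\|$ for the Euclidean norm and the corresponding operator norm, $\|\cdot\|_\infty$ for the maximum norm, $x_i$ for the coordinates of $\x$, and $\be_i$ for the coordinate vectors. For anchors $P=(\p_1,\cdots,\p_k)$, let
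\begin{equation}\label{psidef}
\Psi_P(\x)=\left(\|\x-\p_1\|^2,\cdots,\|\x-\p_k\|^2\right),\qquad \x\in\XX.
\end{equation}

\subsection{Outline of the main idea}

The argument has four steps.
\begin{enumerate}
\item The map $\Psi_P$ fails to be an embedding exactly when all the anchors lie on a hyperplane which either bisects a chord of $\XX$ perpendicularly, or passes through a point of $\XX$ perpendicularly to a tangent vector there. These hyperplanes depend on at most $2d$ parameters.
\item A generic anchor eliminates one parameter, except that we have no control over the hyperplanes which contain the second order osculating space of $\XX$ at that anchor.
\item To deal with the exceptions, we select $D-d$ anchors so that the osculating spaces at any $j$ of them span at least $d+j$ affine dimensions. A greedy selection achieves this, because otherwise the set of tangent planes of $\XX$ would be disconnected. This is the central step.
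\item For the lower bounds, we construct spheres on which each direction of the codimension needs its own anchor, and spheres on which a bad hyperplane is forced by Brouwer's theorem or by a Peano curve.
\end{enumerate}

\subsection{The number of anchors}\label{resultsect}

For comparison, we first state the earlier result in our notation.

\begin{theorem}\label{intheo}{\rm (\cite[Theorem~1.1]{in})}
If $\XX$ is of class $C^\infty$, there exist $\p_1,\cdots,\p_{d+1}\in\XX$ and $\p_{d+2},\cdots,\p_D\in\RR^D$ such that $\Psi_P$ is an embedding.
\end{theorem}

We require every anchor to lie on $\XX$, and define
\begin{align*}
\atl(\XX)&=\min\{k : \Psi_P \mbox{ is an immersion for some } P\in\XX^k\},\\
\emb(\XX)&=\min\{k : \Psi_P \mbox{ is an embedding for some } P\in\XX^k\}.
\end{align*}
The map $\Psi_P$ is an immersion if and only if, for each $\x\in\XX$, some $d$ of the vectors $\x-\p_j$ have linearly independent projections on the tangent space at $\x$. This is the independence condition that defines coordinate stars in \cite{cm}. So $\atl(\XX)$ is the least total number of anchors in an atlas of coordinate stars. Unlike \cite{cm}, we do not ask that a star be close to its chart, since we wish to let distant charts share anchors. By compactness, $\Psi_P$ is an embedding if and only if it is a one--to--one immersion.

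\begin{theorem}\label{maintheo}
The largest values of $\atl(\XX)$ and $\emb(\XX)$ over all $\XX\subset\RR^D$ of dimension $d$ and class $C^r$ are as follows.
$$
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c}
 & \max\atl(\XX) & \max\emb(\XX)\\ \hline
r=1 & D & D\\
2\le r\le\infty & \min\{D,\ \max(2d,\ D-d)\} & \min\{D,\ \max(2d+1,\ D-d)\}\\
r=\omega & \min\{D,\ 2d\} & \min\{D,\ 2d+1\}
\end{array}
$$
Each maximum is attained by a sphere. For $r\ne1$, the last column is also the largest metric dimension; that is, it is unchanged if $\Psi_P$ is only required to be one--to--one.
\end{theorem}

\begin{rem}{\rm
For smooth manifolds there are three ranges:
$$
\max\emb(\XX)=\begin{cases}
D, & d+1\le D\le 2d+1,\\
2d+1, & 2d+1\le D\le 3d+1,\\
D-d, & D\ge 3d+1.
\end{cases}
$$
For surfaces in $\RR^3,\RR^4,\cdots,\RR^{10}$, the values are $3,4,5,5,5,6,7,8$. \qed}
\end{rem}

\begin{rem}{\rm
The bound $2d+1$ in the analytic case is an instance of the principle in \cite{sontag, witness}, and is included to complete the table. The theorem says nothing about the conditioning of $\Psi_P$; we return to this in Section~\ref{extsect}. We do not treat the H\"older classes between $C^1$ and $C^2$. \qed}
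\end{rem}

The following example explains why the codimension appears.

\begin{example}\label{bookexample}{\rm
Let $m=D-d$ and $L=\lin\{\be_1,\cdots,\be_d\}$. Choose $R\ge1$ and points $\bc_1,\cdots,\bc_m\in L$ with $\|\bc_i\|\le R-1$, at mutual distances at least $3$. Let $B_i\subset\RR^D$ be the closed unit ball around $\bc_i$. Fix a convex $C^\infty$ function $\eta:\RR\to[0,\infty)$ that vanishes exactly on $(-\infty,0]$ and has $\eta(1)=1$. The set
\begin{equation}\label{pancake}
\YY_*=\{\y+z\be_{d+1} : \y\in L,\ \ \eta(\|\y\|-R)+(z+1)^2=1\}
\end{equation}
is the smooth boundary of a convex body in $\RR^{d+1}$, and $\YY_*\cap B_i=L\cap B_i$ for every $i$.

We twist each of these flat discs in a different direction. Fix a $C^\infty$ function $\vartheta$ equal to $\pi/2$ on $[0,1/2]$ and to $0$ on $[3/4,\infty)$. Let $\Lambda:\RR^D\to\RR^D$ be the identity outside the balls. On $B_i$, let it rotate $\x-\bc_i$ through the angle $\vartheta(\|\x-\bc_i\|)$ in the plane of $\be_1$ and $\be_{d+i}$. Since rotation through the opposite angle inverts $\Lambda$, it is a diffeomorphism, and $\XX_*=\Lambda(\YY_*)$ is a $C^\infty$ sphere. It has two properties:
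\begin{itemize}
\item at each point of $\XX_*$, at most one of the coordinates $x_{d+1},\cdots,x_D$ is nonzero;
\item $\XX_*$ contains the segments $\{\bc_i+t\be_{d+i} : |t|\le 1/2\}$, $i=1,\cdots,m$.
\end{itemize}
If $P\in\XX_*^k$ and $k<m$, then some coordinate $x_{d+i}$ vanishes at all the anchors. Hence,
\begin{equation}\label{collision}
\Psi_P(\bc_i+t\be_{d+i})=\Psi_P(\bc_i-t\be_{d+i}),\qquad |t|\le 1/2.
\end{equation}
Thus, with fewer than $D-d$ anchors, $\Psi_P$ is neither one--to--one nor an immersion. \qed}
\end{example}

We now turn to the proof of Theorem~\ref{maintheo}, which occupies the next three sub--sections.

\subsection{Mirrors}\label{mirrorsect}

For a unit tangent vector $\bv$ at $\x\in\XX$, and for distinct $\x,\y\in\XX$, we define affine functions on $\RR^D$ by
$$
\nu_{\x,\bv}(\p)=\bv\cdot(\p-\x),\qquad
\beta_{\x,\y}(\p)=\frac{\x-\y}{\|\x-\y\|}\cdot\left(\p-\frac{\x+\y}{2}\right).
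$$
We call them \emph{tangent mirrors} and \emph{chord mirrors}, respectively. The derivative of $\|\cdot-\p\|^2$ at $\x$ in the direction $\bv$ is $-2\nu_{\x,\bv}(\p)$, and
\begin{equation}\label{mirroridentity}
\|\x-\p\|^2-\|\y-\p\|^2=-2\|\x-\y\|\,\beta_{\x,\y}(\p).
\end{equation}
Therefore, \emph{$\Psi_P$ is an immersion if and only if no tangent mirror vanishes at all the anchors, and is one--to--one if and only if no chord mirror does.}

As in \cite{in}, our first bound comes from a hyperplane that almost supports $\XX$. We obtain one that is spanned by points of $\XX$ from the convex hull of a sample.

\begin{lemma}\label{facetlemma}
If $\XX$ is of class $C^1$, then $\atl(\XX)\le\emb(\XX)\le D$.
\end{lemma}

\begin{Proof}
Every mirror is positive somewhere on $\XX$. Indeed, $\beta_{\x,\y}(\x)>0$, and $\nu_{\x,\bv}$ becomes positive along a curve leaving $\x$ in the direction $\bv$. If $\XX$ lies in a hyperplane, we choose at most $D$ anchors with the same affine hull as $\XX$. A mirror vanishing at all of them would vanish on $\XX$, which is impossible.

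Suppose that $\XX$ lies in no hyperplane. Since $\XX$ is of class $C^1$, any limit of directions of chords shrinking to a point is tangent at that point. So the set of all mirrors is compact, and there is $\epsilon>0$ such that $\max_\XX\ell\ge\epsilon$ for every mirror $\ell$. Let $\C\subset\XX$ be a finite set, contained in no hyperplane, such that every point of $\XX$ is within $\epsilon/2$ of $\C$. Take as anchors $D$ affinely independent vertices of a facet of the convex hull of $\C$. If a mirror $\ell$ vanishes at them, then it does not change sign on $\C$. Since $-\ell$ is also a mirror, we may assume that $\ell\le0$ on $\C$. As $\|\nabla\ell\|=1$, this gives $\max_\XX\ell\le\epsilon/2$, a contradiction.
\end{Proof}

The next lemma is the usual dimension count (cf.\ \cite{whitney, sontag}), in a form that needs few derivatives. A function has a \emph{zero of order at most $s$} at a point if it vanishes there, but one of its partial derivatives of order at most $s$ does not. All manifolds are assumed to be second countable.

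\begin{lemma}\label{countlemma}
Let $s,k\ge1$ be integers, $\YY$ be a $C^s$ manifold, and $\Theta$ be a $C^1$ manifold with $\dim\Theta<k$. Let $F:\Theta\times\YY\to\RR$. Assume that in the charts of $\YY$, the derivatives $\partial_\p^\alpha F(\theta,\p)$, $|\alpha|\le s-1$, exist and are $C^1$ functions of $(\theta,\p)$. Then, for almost every $P\in\YY^k$, there is no $\theta\in\Theta$ for which $F(\theta,\cdot)$ has a zero of order at most $s$ at each of $\p_1,\cdots,\p_k$.
\end{lemma}

\begin{Proof}
Fix a countable atlas of $\YY$. At a zero of order at most $s$, consider a nonvanishing derivative of least order. This gives a function $G=\partial_\p^\alpha F$ with $|\alpha|\le s-1$ such that $G=0$ and $\nabla_\p G\ne0$ there. Hence, every pair $(\theta,P)$ that we wish to exclude belongs to one of countably many sets of the form
$$
\{(\theta,P) : G_j(\theta,\p_j)=0,\ \ \nabla_\p G_j(\theta,\p_j)\ne0,\ \ j=1,\cdots,k\}.
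$$
The variable $\p_j$ occurs only in the $j$--th equation, so the differentials of the $k$ equations are linearly independent. Each of these sets is therefore a $C^1$ manifold of dimension $\dim\Theta+k\dim\YY-k<\dim\YY^k$, and its projection on $\YY^k$ has measure zero.
\end{Proof}

If $\XX$ is of class $C^2$, the tangent mirrors are parametrized in a $C^1$ manner by the unit tangent bundle, of dimension $2d-1$. The chord mirrors are parametrized by the pairs of distinct points, a manifold of dimension $2d$. To treat both problems together, we use the following convention:
\begin{equation}\label{convention}
\begin{array}{lll}
\mbox{for }\atl(\XX): & n=2d, & \mbox{and $P$ is \emph{good} if $\Psi_P$ is an immersion;}\\
\mbox{for }\emb(\XX): & n=2d+1, & \mbox{and $P$ is \emph{good} if $\Psi_P$ is an embedding.}
\end{array}
\end{equation}
In either case, the mirrors to be avoided form one or two families of dimension less than $n$.

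\begin{lemma}\label{analyticlemma}
If $\XX$ is real analytic, then almost every $P\in\XX^n$ is good.
\end{lemma}

\begin{Proof}
No mirror vanishes identically on the connected manifold $\XX$. So all its zeros on $\XX$ have finite order. We apply Lemma~\ref{countlemma} to the families of mirrors, with $s=1,2,\cdots$.
\end{Proof}

\subsection{Selection of the anchors}\label{selectsect}

In this sub--section, $\XX$ is of class $C^2$. We write $\hat\p=(1,\p)\in\RR^{D+1}$, and identify affine functions of $\p$ with linear functionals of $\hat\p$. If $u$ is a local parametrization of $\XX$ with $u(0)=\p$, let
$$
T_\p=\lin\{\hat u(0),\ \partial_a\hat u(0) : 1\le a\le d\},\qquad
E_\p=T_\p+\lin\{\partial_a\partial_b\hat u(0) : 1\le a,b\le d\}.
$$
By the chain rule, these subspaces of $\RR^{D+1}$ do not depend on $u$. The space $T_\p$ has dimension $d+1$, and depends continuously on $\p$. An affine function that vanishes at $\p$ either annihilates $E_\p$, or restricts on $\XX$ to a function with a zero of order at most $2$ at $\p$.

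We call $\p$ \emph{curved} if $E_\p\ne T_\p$. On an open subset of $\XX$ without curved points, $T_\p$ is locally constant. To see this, let $\Omega=\hat u\wedge\partial_1\hat u\wedge\cdots\wedge\partial_d\hat u$. On such a set, each partial derivative of $\Omega$ is a multiple of $\Omega$, so that $\Omega/\|\Omega\|$ has derivative zero.

For a sequence $(\p_1,\cdots,\p_m)$ in $\XX$, with repetitions allowed, and $S\subseteq\{1,\cdots,m\}$, let $E_S=\sum_{j\in S}E_{\p_j}$. We call the sequence \emph{independent} if
\begin{equation}\label{indep}
\dim E_S\ge d+1+|S|\qquad\mbox{for every nonempty } S\subseteq\{1,\cdots,m\}.
\end{equation}
The empty sequence is independent, and every independent sequence has length at most $D-d$. The first step in the following proof is the standard argument with tight sets for a Dilworth truncation (cf.\ \cite{lovasz}). The geometry enters in the second step.

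\begin{lemma}\label{greedylemma}
Suppose that $\XX$ lies in no hyperplane. An independent sequence which cannot be extended to a longer one has length exactly $D-d$.
\end{lemma}

\begin{Proof}
Let $(\p_1,\cdots,\p_m)$ be such a sequence. We call a nonempty set $S$ \emph{tight} if equality holds in \eqref{indep}.

\emph{Step 1.} Let $S$ and $S'$ be tight, with $\dim(E_S\cap E_{S'})\ge d+1$. Then
$$
\dim(E_S\cap E_{S'})\ge d+1+|S\cap S'|.
$$
This is the hypothesis if $S\cap S'=\emptyset$, and otherwise follows from \eqref{indep} and $E_{S\cap S'}\subseteq E_S\cap E_{S'}$. Consequently,
$$
\dim E_{S\cup S'}=\dim E_S+\dim E_{S'}-\dim(E_S\cap E_{S'})\le d+1+|S\cup S'|,
$$
and $S\cup S'$ is tight. Now let $S_1,\cdots,S_q$ be the distinct maximal tight sets, and let $\Gamma_i$ be the set of all $(d+1)$ dimensional subspaces of $E_{S_i}$. What we have just proved shows that $\Gamma_1,\cdots,\Gamma_q$ are \emph{pairwise disjoint} compact subsets of the Grassmannian. Let $\Gamma$ be their union.

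\emph{Step 2.} We claim that $T_\p\in\Gamma$ for every $\p\in\XX$. First let $\p$ be curved. Since $(\p_1,\cdots,\p_m,\p)$ is not independent, there is $S\subseteq\{1,\cdots,m\}$ with
$$
\dim(E_S+E_\p)\le d+1+|S|.
$$
As $\dim E_\p\ge d+2$, the set $S$ is not empty. Comparing with \eqref{indep}, we see that $S$ is tight and $E_\p\subseteq E_S$. Hence, $T_\p\in\Gamma$.

Curved points exist. Otherwise $T_\p$ would be constant, and $\XX$ would lie in an affine subspace of dimension $d<D$. So $\Gamma\ne\emptyset$. Using a metric on the Grassmannian, we define the continuous function $g(\p)=\dist(T_\p,\Gamma)$. The open set $\{g>0\}$ contains no curved points, so $g$ is constant on each of its countably many components. Thus, $g(\XX)$ is a countable connected set containing $0$. This means that $g\equiv0$, and proves the claim.

\emph{Step 3.} The connected set $\{T_\p:\p\in\XX\}$ now lies in a single $\Gamma_i$. Then $E_{S_i}$ contains $\hat\p$ for every $\p\in\XX$, and so $E_{S_i}=\RR^{D+1}$. Since $S_i$ is tight, $m\ge|S_i|=D-d$.
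\end{Proof}

\begin{lemma}\label{upperlemma}
Let $\XX$ be of class $C^2$, $n$ be as in \eqref{convention}, and $k\ge\max(n,D-d)$. Then almost every $P$ in some nonempty open subset of $\XX^k$ is good.
\end{lemma}

\begin{Proof}
The affine hull of $\XX$ has dimension greater than $d$, because $\XX$ is compact and has no boundary. Replacing $\RR^D$ by this hull, we may assume that $\XX$ lies in no hyperplane. Let $m=D-d$. The set $O\subset\XX^m$ of independent sequences is nonempty by Lemma~\ref{greedylemma}, and is open because the rank of a matrix is lower semi--continuous. Let $U=O\times\XX^{k-m}$. For $P\in U$ and nonempty $S\subseteq\{1,\cdots,k\}$, we have
$$
\dim E_S\ge d+1+|S\cap\{1,\cdots,m\}|\ge d+1+|S|-(k-m)=D+1-(k-|S|).
$$
(When the intersection is empty, the first inequality holds since each $E_\p$ contains $T_\p$.) So the annihilator of $E_S$ satisfies
\begin{equation}\label{annihilator}
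\dim E_S^\perp\le k-|S|.
\end{equation}

Suppose that $P\in U$ is not good. Then one of the mirrors to be avoided, say $\ell$, vanishes at all the anchors. Let $S$ be the set of those $j$ for which $\ell$ annihilates $E_{\p_j}$. At every other anchor, $\ell|_\XX$ has a zero of order at most $2$. We show that each value of $S$ occurs only for a null set of $P$.

If $S=\emptyset$, this follows from Lemma~\ref{countlemma} with $s=2$, since the families of mirrors have dimension less than $n\le k$. The case $|S|=k$ is excluded by \eqref{annihilator}.

Let $0<|S|<k$. Consider all pairs $(\ell,P)$, where $P\in U$ and $\ell$ is any functional of norm $1$ on $\RR^{D+1}$ that vanishes at all the $\hat\p_j$ and annihilates $E_{\p_j}$ exactly for $j\in S$. These pairs form a locally closed set. Its projection $N_S\subset U$ is therefore $\sigma$--compact, and in particular, measurable. Fix the anchors $\p_j$, $j\in S$, of a point of $N_S$. This fixes $E_S^\perp$, whose unit sphere $\Theta$ has dimension less than $k-|S|$ by \eqref{annihilator}. We apply Lemma~\ref{countlemma} to $F(\ell,\p)=\ell(\hat\p)$ on $\Theta\times\XX$, with $s=2$ and with the remaining $k-|S|$ anchors. It shows that the corresponding section of $N_S$ is null. By Fubini's theorem, $N_S$ is null.
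\end{Proof}

\subsection{Spheres that need $D$ anchors}\label{lowersect}

Any $D-1$ anchors are fixed by a group of rotations, along whose orbits the distances to the anchors are constant. We sort the generators of these groups into finitely many classes.

Let $\Sigma=\{0,6D\be_1,\cdots,6D\be_D\}$. For $\bc\in\Sigma$ and $1\le i\le D$, let $\W_{\bc,i}$ be the compact convex set of the vector fields
$$
\w(\x)=\bb+M(\x-\bc),\qquad b_i=1,\quad\|\bb\|_\infty\le1,\quad M\in\RR^{D\times D},\quad\|M\|\le1/3.
$$
If $v_i\ne0$, we write $\sigma_i(\bv)=(v_j/v_i)_{j\ne i}\in\RR^{D-1}$. For $\w\in\W_{\bc,i}$ and $\|\x-\bc\|\le1$, we have $\|\w(\x)-\bb\|_\infty\le1/3$, and hence,
\begin{equation}\label{slopebound}
w_i(\x)\ge2/3,\qquad\|\sigma_i(\w(\x))\|_\infty\le2.
\end{equation}

\begin{lemma}\label{fieldlemma}
For any $\p_1,\cdots,\p_{D-1}\in\RR^D$, there exist $\bc\in\Sigma$, an index $i$, and $\w\in\W_{\bc,i}$ such that
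\begin{equation}\label{orth}
\w(\x)\cdot(\p_j-\x)=0,\qquad\x\in\RR^D,\ j=1,\cdots,D-1.
\end{equation}
\end{lemma}

\begin{Proof}
Let $\bn_1,\bn_2$ be orthonormal vectors perpendicular to all the $\p_j-\p_1$. The field
$$
\w(\x)=(\bn_1\cdot(\x-\p_1))\,\bn_2-(\bn_2\cdot(\x-\p_1))\,\bn_1
$$
satisfies \eqref{orth}, and its linear part has norm $1$. Some coordinate of $\bn_1$ has modulus at least $1/\sqrt D$. So $\bn_1\cdot(\x-\p_1)$ varies by at least $6\sqrt D$ on $\Sigma$, and $\|\w(\bc)\|\ge3\sqrt D$ for some $\bc\in\Sigma$. Choose $i$ with $|w_i(\bc)|=\|\w(\bc)\|_\infty\ge3$, and divide $\w$ by $w_i(\bc)$.
\end{Proof}

We will also need the fact that \emph{finitely many disjoint, smoothly embedded, closed $d$--discs in $\RR^D$ are always contained in a $C^\infty$ sphere.} By the disc theorem \cite[Chapter~8, Theorem~3.1]{hirsch}, two smooth embeddings of the closed $d$--disc in a connected manifold without boundary of dimension $D>d$ differ by a compactly supported diffeomorphism of that manifold. We start with a round sphere, mark on it the required number of disjoint discs, and move these onto the given discs one at a time. At each stage, we apply the theorem in the complement of the discs already in place. This open set is connected, for example, by Alexander duality.

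\begin{lemma}\label{lowerlemma}
{\rm (a)} If $D\le2d+1$, there is an analytic sphere on which no $\Psi_P$, $P\in(\RR^D)^{D-1}$, is one--to--one.\\
{\rm (b)} If $D\le2d$, there is an analytic sphere on which no $\Psi_P$, $P\in(\RR^D)^{D-1}$, is an immersion.\\
{\rm (c)} For all $d<D$, there is a $C^1$ sphere on which no $\Psi_P$, $P\in(\RR^D)^{D-1}$, is an immersion.
\end{lemma}

\begin{Proof}
Let $Q=[-3,3]^{D-1}$. For each of (a) and (b), we first construct a model made of closed $d$--discs. It carries a continuous family of chords, respectively tangent vectors, $\bv(\xi)=(\xi,1)$, $\xi\in Q$. We denote by $\z(\xi)$ the midpoint of the chord, respectively the point of tangency.

For (a), write $D-1=d_1+d_2$ with $0\le d_1,d_2\le d$, and $\xi=(\xi',\xi'')\in\RR^{d_1}\times\RR^{d_2}$. Take the chord from $(0,-\xi'',0)$ to $(\xi',0,1)$. Since $d_1,d_2\le d\le D-1$, its endpoints stay in two flat $d$--discs, one in the hyperplane $x_D=0$ and the other in $x_D=1$.

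For (b), let $m=D-d$, so that $1\le m\le d$. Consider the embedding
$$
\psi(\bs,t)=(\bs,\ t^2/2,\ ts_1,\cdots,ts_{m-1},\ t)\in\RR^D,\qquad(\bs,t)\in\RR^{d-1}\times\RR.
$$
Write $\xi=(\ba,t,\bb)\in\RR^{d-1}\times\RR\times\RR^{m-1}$. Put $s_j=b_j-ta_j$ for $j<m$, and $s_j=0$ for $j\ge m$. The derivative of $\psi$ at $(\bs,t)$ in the direction $(\ba,1)$ is then $(\xi,1)$. The model is the image under $\psi$ of a large closed ball.

For each pair $(\bc,i)$, we move the last coordinate to the $i$--th place, and then shrink and translate the model into the open unit ball around $\bc$. We arrange that all these copies are disjoint. In the copy belonging to $(\bc,i)$, we have $\sigma_i(\bv(\xi))=\xi$. Let $\iota:\mathbb{S}^d\to\RR^D$ be a $C^\infty$ embedding whose image contains all the copies. Let $\tilde\iota$ be a polynomial map close to $\iota$ in the $C^1$ norm on $\mathbb{S}^d$. If it is close enough, then $\XX=\tilde\iota(\mathbb{S}^d)$ is an analytic sphere, and the chords or tangent vectors transported to $\XX$ by $\tilde\iota\circ\iota^{-1}$ satisfy, with the same notation,
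\begin{equation}\label{perturbed}
\|\z(\xi)-\bc\|\le1,\qquad v_i(\xi)\ne0,\qquad\|\sigma_i(\bv(\xi))-\xi\|_\infty\le1,\qquad\xi\in Q.
\end{equation}

Given $P$, choose $\bc$, $i$, $\w$ by Lemma~\ref{fieldlemma}, and use the family belonging to $(\bc,i)$. By \eqref{slopebound} and \eqref{perturbed}, the continuous map
$$
\xi\mapsto\xi-\sigma_i(\bv(\xi))+\sigma_i(\w(\z(\xi)))
$$
sends $Q$ into itself. By Brouwer's theorem, it has a fixed point $\xi$. There, $\bv(\xi)$ is a multiple of $\w(\z(\xi))$, and \eqref{orth} gives $\bv(\xi)\cdot(\p_j-\z(\xi))=0$ for all $j$. Thus, a chord mirror, respectively a tangent mirror, vanishes at all the anchors. This proves (a) and (b).

For (c), we assign to each pair $(\bc,i)$ a closed ball $B(\ba,\rho)$ inside the unit ball around $\bc$, so that these balls are disjoint. Let $h=\rho/(4\sqrt D)$. We start with a $C^\infty$ sphere that contains, in each of these balls, a flat $d$--disc containing the segment $\{\ba+t\be_i:0\le t\le h\}$. Since $\W_{\bc,i}$ is a compact convex set of finite dimension, there is a continuous map $t\mapsto\w^{(t)}$ of $[0,h]$ \emph{onto} $\W_{\bc,i}$. Consider the initial value problem
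$$
\gamma'(t)=\frac{\w^{(t)}(\gamma(t))}{w^{(t)}_i(\gamma(t))},\qquad\gamma(0)=\ba.
$$
By \eqref{slopebound}, the speed is at most $2\sqrt D$ in $B(\ba,\rho)$. So a $C^1$ solution exists on $[0,h]$, and stays in $B(\ba,\rho/2)$. It has the form $\gamma(t)=\ba+t\be_i+\mathbf{g}(t)$, with $\mathbf{g}(t)\perp\be_i$. Extend $\mathbf{g}$ to a $C^1$ function from $\RR$ to $\be_i^\perp$. Let $\chi$ be a smooth function supported in $B(\ba,\rho)$ and equal to $1$ on $B(\ba,\rho/2)$. The flow at time $1$ of the field $\chi(\x)\mathbf{g}(x_i-a_i)$ is a $C^1$ diffeomorphism of $\RR^D$ supported in this ball, and it takes $\ba+t\be_i$ to $\gamma(t)$.

Applying all these diffeomorphisms, we obtain a $C^1$ sphere containing all the curves $\gamma$. Each field in each class $\W_{\bc,i}$ is nonzero and tangent to this sphere at some point. By Lemma~\ref{fieldlemma}, for any $D-1$ anchors there is a tangent mirror vanishing at all of them.
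\end{Proof}

\noindent\textsc{Proof of Theorem~\ref{maintheo}.}
Let $n$ be as in \eqref{convention}. The upper bounds $D$, $\max(n,D-d)$, and $n$ are given by Lemmas~\ref{facetlemma}, \ref{upperlemma}, and \ref{analyticlemma} for the classes $C^1$, $C^2$, and $C^\omega$, respectively.

For the lower bounds, we note that adding anchors preserves both injectivity and the property of being an immersion. Lemma~\ref{lowerlemma}(c) then settles the first row. Next, let $D'=\min(D,n)$, so that $d<D'\le n$. Parts (a) and (b) of that lemma, used in $\RR^{D'}\subseteq\RR^D$, give an analytic sphere which needs $D'$ anchors. This settles the third row. This sphere and the sphere $\XX_*$ of Example~\ref{bookexample} are both of class $C^\infty$. One of them needs
$$
\max\{\min(D,n),\ D-d\}=\min\{D,\ \max(n,D-d)\}
$$
anchors, which settles the second row. Finally, Lemma~\ref{lowerlemma}(a) and \eqref{collision} rule out injectivity, and this proves the last assertion.
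\qed

\section{Extensions}\label{extsect}

We now describe the consequences for deep nets, express the worst case through the parameters customary in manifold learning, and compare coordinate stars with heat kernels.

\subsection{Pre--image problem}

Let $\XX$ be of class $C^r$, $1\le r\le\infty$, and $k=\emb(\XX)$. Embeddings form an open set in the $C^1$ topology. Therefore, every sufficiently dense training set in $\XX$ contains $k$ anchors for which $\Psi_P$ is an embedding. A $C^r$ function on the compact submanifold $\Psi_P(\XX)$ extends to $\RR^k$. So every $f\in C^r(\XX)$ has the form $g\circ\Psi_P$ with $g\in C^r(\RR^k)$. Applied to the coordinate functions, this gives a single $C^r$ map that recovers $\x$ from $\Psi_P(\x)$ on all of $\XX$. This is the global form of the pre--image problem, which is treated one chart at a time in \cite{cm}.

In the other direction, consider a network on $\XX_*$ whose bottom layer consists of fewer than $D-d$ radial neurons centered on $\XX_*$, for example, Gaussians. Assume that the upper layers see only the outputs of these neurons. Then the network computes a function of the form $g\circ\Psi_P$. For the linear target function $f(\x)=x_{d+1}+\cdots+x_D$, equation \eqref{collision} with $t=1/2$ yields
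$$
\sup_{\x\in\XX_*}|f(\x)-g(\Psi_P(\x))|\ge1/2,
$$
regardless of the centers, the depth, and the amount of training data.

\begin{rem}{\rm
The loss is caused by the requirement that the anchors lie on $\XX$. If they may lie anywhere in $\RR^D$, then the second row of the table in Theorem~\ref{maintheo} becomes equal to the third. The upper bounds follow from Lemma~\ref{facetlemma}, and from Lemma~\ref{countlemma} with $\YY=\RR^D$ and $s=1$. The lower bounds follow from Lemma~\ref{lowerlemma}, since projecting the anchors on a subspace containing $\XX$ changes $\Psi_P$ only by a constant. \qed}
\end{rem}

\begin{rem}{\rm
The smaller number for analytic manifolds comes with no uniform stability. For any small $\epsilon>0$, polynomial approximation turns $\XX_*$ into an analytic sphere while moving each point by at most $\epsilon$. Take fewer than $D-d$ anchors on that sphere. By \eqref{collision} and the triangle inequality, it has two points at least $1-2\epsilon$ apart whose distances to each anchor differ by at most $4\epsilon$. \qed}
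\end{rem}

\subsection{Reach and volume}

Let $\XX$ be of class $C^\infty$, with volume $V$, reach $\tau$, and tangent spaces $\mathrm{Tan}_\x\XX$. Here, $c(d)$ and $C(d)$ denote positive constants depending only on $d$, whose values may change. By \cite[Theorem~4.18]{federer}, $\tau$ is the largest number for which
\begin{equation}\label{reach}
\dist(\y-\x,\mathrm{Tan}_\x\XX)\le\frac{\|\y-\x\|^2}{2\tau},\qquad\x,\y\in\XX.
\end{equation}
Unit speed geodesics of $\XX$ have acceleration at most $1/\tau$ in $\RR^D$, and a ball of radius $\tau/8$ centered on $\XX$ contains a part of $\XX$ of volume at least $c(d)\tau^d$ \cite[Proposition~6.1, Lemma~5.3]{nsw}.

\begin{theorem}\label{reachtheo}
{\rm (a)} There is $P\in\XX^k$, with $k\le C(d)V/\tau^d$, such that
\begin{equation}\label{stable}
\|\Psi_P(\x)-\Psi_P(\y)\|_\infty\ge\frac{\tau}{4}\|\x-\y\|,\qquad\x,\y\in\XX.
\end{equation}
In particular, $\emb(\XX)\le C(d)V/\tau^d$.\\
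{\rm (b)} For every $D>d$, the sphere $\XX_*$ can be chosen so that its volume and reach satisfy $\atl(\XX_*)\ge D-d\ge c(d)V/\tau^d$.
\end{theorem}

\begin{Proof}
Let the anchors form a maximal $\tau/4$--separated subset of $\XX$. The volume estimate above gives the bound on $k$. Let $\x\ne\y$ and $\beta=\beta_{\x,\y}$. If $\|\x-\y\|\ge\tau$, then $\beta(\x)\ge\tau/2$. Otherwise, \eqref{reach} shows that the unit vector $\nabla\beta$ is within $1/2$ of $\mathrm{Tan}_\x\XX$. So $\nabla\beta\cdot\bv\ge\sqrt3/2$ for some unit tangent vector $\bv$ at $\x$. Along the geodesic $\gamma$ with initial velocity $\bv$,
$$
\beta(\gamma(t))\ge\frac{\sqrt3}{2}\,t-\frac{t^2}{2\tau},\qquad t\ge0,
$$
and the right hand side equals $3\tau/8$ at $t=\sqrt3\tau/2$. In both cases, $\max_\XX\beta\ge3\tau/8$. Hence, $\beta(\p_j)\ge\tau/8$ for some $j$, and \eqref{mirroridentity} gives \eqref{stable}.

For (b), we take the points $\bc_i$ of Example~\ref{bookexample} on a lattice, so that $R^d\le C(d)(D-d)$. Below, $C$ denotes constants depending only on the fixed functions $\eta$ and $\vartheta$. Let $F(\y,z)=\eta(\|\y\|-R)+(z+1)^2$, as in \eqref{pancake}. Since $R\ge1$, the Hessian of $F$ has norm at most $C$ on the convex body $\{F\le1\}$. On $\YY_*$, one of the two summands of $F$ is at least $1/2$. Since $\eta'(t)\ge\eta(t)/t\ge\eta(t)$ for $0<t\le1$, we have $\|\nabla F\|\ge1/2$ there. Taylor's formula now gives
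$$
\dist(\x'-\x,\mathrm{Tan}_\x\YY_*)\le C\|\x'-\x\|^2,\qquad\x,\x'\in\YY_*.
$$
The first two derivatives of $\Lambda$ and the first derivative of $\Lambda^{-1}$ have operator norms at most $C$. Another use of Taylor's formula gives
$$
\dist(\Lambda(\x')-\Lambda(\x),\mathrm{Tan}_{\Lambda(\x)}\XX_*)\le C\|\x'-\x\|^2\le C\|\Lambda(\x')-\Lambda(\x)\|^2.
$$
Thus, $\XX_*$ has reach at least $1/C$. Finally, $\YY_*$ bounds a convex body contained in a ball of radius $R+2$ in $\RR^{d+1}$. So its volume, and hence that of $\XX_*$, is at most $C(d)R^d\le C(d)(D-d)$.
\end{Proof}

\subsection{Heat triangulation}

Let $\XX$ be a $C^\infty$, compact, connected Riemannian manifold of dimension $d$, without boundary. Let $\{\phi_j\}$ be an orthonormal basis of eigenfunctions of its Laplace--Beltrami operator, with $-\Delta\phi_j=\lambda_j^2\phi_j$, and let $K_t(\x,\p)=\sum_j e^{-\lambda_j^2t}\phi_j(\x)\phi_j(\p)$. Portegies \cite{portegies} obtained nearly isometric embeddings from the heat kernels centered on a fine net, whose size depends on the geometry. If one asks only for an embedding, then Lemma~\ref{countlemma} gives a number depending on $d$ alone. The reason is that unique continuation excludes the behavior seen in Example~\ref{bookexample}. We use the familiar device of adding a variable in order to obtain an elliptic equation (cf.\ \cite{lin}).

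\begin{theorem}\label{heattheo}
Let $t>0$. For almost every $P\in\XX^k$, the map $\x\mapsto(K_t(\x,\p_1),\cdots,K_t(\x,\p_k))$ is an immersion if $k\ge2d$, and an embedding if $k\ge2d+1$.
\end{theorem}

\begin{Proof}
The role of the mirrors is played by the functions $K_t(\x,\cdot)-K_t(\y,\cdot)$ with $\x\ne\y$, and by the derivatives of $K_t(\x,\cdot)$ with respect to $\x$ along unit tangent vectors. These are smooth families of dimensions $2d$ and $2d-1$. By Lemma~\ref{countlemma}, it suffices to show that none of these functions has a zero of infinite order.

Each of them has the form $h=\sum_j e^{-\lambda_j^2t}c_j\phi_j$, where $c_j=\phi_j(\x)-\phi_j(\y)$ or $c_j=\bv\cdot\nabla\phi_j(\x)$. The $c_j$ are not all zero, because the eigenfunction expansion of any smooth function converges in $C^1$. So $h\not\equiv0$. Every $C^s$ norm of $\phi_j$ is bounded by a polynomial in $\lambda_j$. Together with Weyl's law, this shows that
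$$
H(\p,z)=\sum_j e^{-\lambda_j^2t}c_j\cosh(\lambda_jz)\phi_j(\p)
$$
is smooth on $\XX\times\RR$, and satisfies $(\Delta+\partial_z^2)H=0$. It is even in $z$, and $\partial_z^{2q}H(\cdot,0)=(-\Delta)^qh$ for $q=0,1,\cdots$. If $h$ vanished to infinite order at $\p$, then $H$ would vanish to infinite order at $(\p,0)$. By Aronszajn's theorem \cite{aronszajn}, a harmonic function on a connected smooth Riemannian manifold with a zero of infinite order vanishes identically. This contradicts $h\not\equiv0$.
\end{Proof}

\end{document}
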